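# Optimal r∗-norms for completing tall matrices from magnitude-dependent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r*$-norm heuristic for matrix completion has a real parameter $r$ and equals the nuclear-norm heuristic at $r=1$. We ask when $r>1$ saves entries, and how $r$ should be chosen. We consider $n\times m$ matrices of rank $k$ with Gaussian factors and bounded condition number. The rank lies between a power of $\log n$ and a small power of $m$, and $n/m$ is at least a power of $\log n$. Each entry is observed with a probability proportional to a function of its magnitude, which is bounded above and away from zero.

In this setting we determine the exact recovery threshold for every $r\in[1,k]$. It depends on the sampling rule only through the ratio $\omega$ of the variance of the observed entries to that of all entries. No convex unitarily invariant regularizer improves on the best of these thresholds. If $\omega\le1$, the nuclear norm is optimal. If $\omega>1$, an optimal $r$ is given by a scalar equation, and its threshold is $(2k-r)n$ entries. As $\omega$ grows, this approaches the number of degrees of freedom.

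**Key words.** Matrix completion, low-rank inducing norms, k-support norm, phase transition, missing not at random

## 1. Introduction

Convex methods for matrix completion select a matrix of least norm among those that agree with the known entries. The usual choice is the nuclear norm (see [4]). Grussler, Rantzer and Giselsson [11] proposed the $r*$-norm instead, which arises from the convex envelope of the Frobenius norm under a rank constraint. They treat $r$ as a real tuning parameter. They prove that a matrix of rank $r$ is recovered if exactly its zeros are missing, and they give examples where $r>1$ succeeds while $r=1$ fails.

In the examples of [11, Subsections 6.1 and 6.2], the missing positions are chosen by looking at the values of the entries. Is this dependence the reason for the advantage? If so, how strong must it be, and which $r$ should be used?

In this work, these questions are answered for tall Gaussian matrices of slowly growing rank and bounded condition number, sampled according to magnitude (see Assumption 1). We find the exact threshold of every $r*$-norm with $1\le r\le k$. We also show that this one-parameter family contains an optimal convex unitarily invariant regularizer. In general, the optimal $r$ is neither one nor the rank.

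The $r*$-norm is also known as the spectral $k$-support norm (see [2, 10, 16]), and error bounds for completion with it appear in [12]. Under uniform sampling, the order of the sample size for the nuclear norm has been settled for incoherent matrices (see [13, 21]). Exact constants are known for Gaussian measurements (see [1, 7]). For guarantees based on restricted isometries, the nuclear norm is an optimal convex regularizer (see [18]).

Sampling that depends on the matrix has been studied as well. Consistent estimators for our type of sampling rule are given in [3]. Sampling by leverage scores is treated in [6], and sampling of the positive entries in [15]. We know of no earlier exact threshold for magnitude-dependent sampling, and no earlier proof that an $r*$-norm needs fewer random entries than the nuclear norm.

Our proof combines a least-squares certificate (cf. [5]) with the golfing scheme of [9]. The main difficulty is that the sampling pattern depends on the singular vectors. It is handled by linearizing a kernel matrix, in the spirit of [8].

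The paper is organized as follows. Section 2 introduces the model, and Section 3 states the thresholds. They are proven in Section 4, with technical lemmas deferred to the appendix. Section 5 discusses open cases.

## 2. Background

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{\max}$ the largest absolute entry. For real $r\geq1$, let

$$\|M\|_r^2:=\sum_{l\le\lfloor r\rfloor}\sigma_l^2(M)+(r-\lfloor r\rfloor)\sigma_{\lceil r\rceil}^2(M).$$

Its dual norm is $\|\cdot\|_{r*}$. For $\sigma_1\ge\dots\ge\sigma_k>0$ and $r\in[1,k]$, define the *level*

$$\theta_r(\sigma):=\max\Big\{\theta:\ \sum_l\min\{1,\sigma_l/\theta\}\ge r\Big\}.$$

Let $Z=U\operatorname{diag}(\sigma)V^T$ be a compact SVD of a matrix of rank $k$. We consider matrices of the form

$$U\operatorname{diag}(\gamma)V^T+W,\qquad U^TW=0,\quad WV=0.\tag{1}$$

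A convex function $\Phi:\mathbb R^{n\times m}\to\mathbb R$ is called a *regularizer* if it is unitarily invariant and $\Phi(Z)>\Phi(0)$. Every unitarily invariant norm qualifies. The next lemma is essentially known (cf. [11, Proposition A.5]) and is proven in Subsection A.2.

**Lemma 1.**

i. *Up to a common positive factor, the subgradients of $\|\cdot\|_{r*}$ at $Z$ are the matrices (1) with $\gamma_l=\max\{1,\sigma_l/\theta_r(\sigma)\}$ and $\|W\|\le1$.*

ii. *If such a subgradient with $\|W\|<1$ is also a subgradient at $M$, then the rows of $M$ lie in the range of $V$.*

iii. *Every subgradient of a regularizer at $Z$ is non-zero. For some SVD of $Z$, it has the form (1) with $\gamma_1\ge\dots\ge\gamma_k\ge\|W\|$.*

### 2.1. Statements

**Problem 1.** Given $Z$, an index set $\mathcal I$ and a regularizer $\Phi$,

$$\text{minimize }\ \Phi(M)\qquad\text{subject to }\ m_{ij}=z_{ij},\ (i,j)\in\mathcal I .$$

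The matrix $Z$ is a solution if and only if some subgradient of $\Phi$ at $Z$ vanishes outside $\mathcal I$. Such a subgradient is then a subgradient at every solution.

**Assumption 1.** The numbers $\kappa\geq1$, $\delta>0$ and the function $w$ are fixed, while $n\to\infty$.

i. For a sufficiently large absolute constant $\alpha$,
$$(\log n)^\alpha\le k\le m^{1/\alpha},\qquad m(\log n)^\alpha\le n .$$

ii. $Z=X\Sigma Y^T$, where $X\in\mathbb R^{n\times k}$ and $Y\in\mathbb R^{m\times k}$ have independent standard Gaussian entries. Here $\Sigma=\operatorname{diag}(s)$ is deterministic, with $s_1\ge\dots\ge s_k\ge s_1/\kappa$ and $\sum_l s_l^2=1$.

iii. $w:\mathbb R\to\mathbb R$ is even and almost everywhere continuous, with $0<\inf w\le\sup w<\infty$. Moreover, $\mathbb Ew(\zeta)=1$ for standard Gaussian $\zeta$.

iv. Given $X$ and $Y$, each $(i,j)$ belongs to $\mathcal I$ independently with probability $p\,w(z_{ij})$, where $p:=\delta k/m$.

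About $\delta kn$ entries are observed, and matrices of rank $k$ have $(1-o(1))kn$ degrees of freedom. Thus $\delta$ is the oversampling factor. A typical entry has variance one, while a typical observed entry has asymptotic variance

$$\omega:=\mathbb E\,\zeta^2w(\zeta).$$

Every value $\omega>0$ can occur.

## 3. Recovery thresholds

For $B\in\mathbb R^{k\times k}$, define the positive definite quadratic form

$$Q(B):=\|B\|_F^2-(1-\omega^{-1})\langle B,\Sigma\rangle^2\ \ge\ \min\{1,\omega^{-1}\}\|B\|_F^2 .$$

For $r\in[1,k]$, let

$$\Gamma_r:=\operatorname{diag}\big(\max\{1,s_l/\theta_r(s)\}\big),\qquad \delta_r:=1+\frac{Q(\Gamma_r)}k,\qquad\delta_{\min}:=\min_{r\in[1,k]}\delta_r .$$

Note that $I\preceq\Gamma_r\preceq\kappa I$.

**Theorem 1.** *Let Assumption 1 hold and fix $\varepsilon>0$. Let $\Phi=\|\cdot\|_{r*}$, where $r\in[1,k]$ is deterministic and may depend on $n$. With probability tending to one:*

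i. *if $\delta\ge\delta_r+\varepsilon$, then $Z$ is the unique solution to Problem 1;*

ii. *if $\delta\le\delta_r-\varepsilon$, then $Z$ is not a solution to Problem 1.*

**Theorem 2.** *Let Assumption 1 hold, fix $\varepsilon>0$, and let $\delta\le\delta_{\min}-\varepsilon$. With probability tending to one, there is no regularizer for which $Z$ solves Problem 1.*

Theorem 2 covers regularizers that are chosen with knowledge of $Z$ and $\mathcal I$. It includes every mixture $\frac12\|M\|_F^2+\mu\|M\|_{1*}$, the competitor considered in [11]. The best $r$ is identified next.

**Proposition 1.** *Let Assumption 1 hold and let $n$ be large. Then*

$$k(\delta_{\min}-1)=\min\{Q(B):\ B=B^T\succeq I\}.\tag{2}$$

*If $\omega\le1$, then $\delta_{\min}=\delta_1$. If $\omega>1$, there is a unique $r_\omega\in[1,k]$ with*

$$\|\Sigma\|_{r_\omega*}^2=\frac{\omega}{\omega-1}\|\Sigma\|_F^2,\qquad\text{and}\qquad\delta_{\min}=\delta_{r_\omega}=2-\frac{r_\omega}{k}.$$

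**Proof.** Replacing $B$ by its diagonal does not increase $Q$. It therefore suffices to minimize over $B=\operatorname{diag}(g)$ with $g_l\ge1$. This problem is strictly convex, and

$$\tfrac12\,\partial Q/\partial g_l=g_l-\beta s_l,\qquad\beta:=(1-\omega^{-1})\sum_l g_ls_l .$$

If $\omega\le1$, then $\beta\le0$, so the minimizer is $I=\Gamma_1$.

Let $\omega>1$. The function $\psi(\theta):=\sum_ls_l\max\{\theta,s_l\}$ increases strictly from $1$ to $\infty$ on $[s_k,\infty)$. Let $\theta$ solve $\psi(\theta)=\omega/(\omega-1)$, and put $g_l=\max\{1,s_l/\theta\}$. Then $\beta=1/\theta$, so

$$g_l-\beta s_l=(1-s_l/\theta)_+ .$$

This is non-negative and vanishes where $g_l>1$. Hence $g$ is optimal, with value

$$\sum_lg_l(g_l-\beta s_l)=\sum_l(1-s_l/\theta)_+=k-r_\omega,\qquad r_\omega:=\sum_l\min\{1,s_l/\theta\}.$$

Since $\psi(\theta)\ge\theta\sum_ls_l$, we have $\theta=O(k^{-1/2})$. Thus $r_\omega$ is of order $k$, so $r_\omega\geq1$ and $\theta=\theta_{r_\omega}(s)$.

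Finally, $\theta_r(s)\Gamma_r$ is a subgradient of $\frac12\|\cdot\|_{r*}^2$ at $\Sigma$ (see Subsection A.2). Pairing it with $\Sigma$ gives $\|\Sigma\|_{r*}^2=\psi(\theta_r(s))$, which decreases strictly in $r$. ∎

**Corollary 1.** *Under the same assumptions,*

$$\delta_1=2-(1-\omega^{-1})\frac{(\sum_ls_l)^2}{k},\qquad\delta_k=1+\frac1{\omega ks_k^2}\le1+\frac{\kappa^2}\omega .$$

*Moreover, $\delta_{\min}<\delta_1$ if and only if $(1-\omega^{-1})\,s_1\sum_ls_l>1$.*

**Proof.** The formulas follow from $\Gamma_1=I$ and $\Gamma_k=\Sigma/s_k$. The unique minimizer in (2) differs from $I$ exactly when $\omega>1$ and $\psi(s_1)>\omega/(\omega-1)$. ∎

In this model, then, no regularizer has a lower threshold than the nuclear norm under uniform sampling. A sufficient bias towards large entries changes this. As $\omega\to\infty$, the threshold $\delta_k$ tends to the algebraic limit $1$. In contrast, $\delta_1$ stays above $2-(\sum_ls_l)^2/k$, which exceeds $1$ unless all $s_l$ are equal.

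### 3.1. Academic example

Suppose that one tenth of the $s_l$ are ten times larger than the rest. Evaluating the formulas gives the following values.

| $\omega$ | $\delta_1$ | $\delta_k$ | $r_\omega/k$ | $\delta_{\min}$ |
|---|---|---|---|---|
| 1 | 2.000 | 11.900 | – | 2.000 |
| 5 | 1.735 | 3.180 | 0.323 | 1.677 |
| 20 | 1.685 | 1.545 | 0.650 | 1.350 |
| 100 | 1.672 | 1.109 | 0.902 | 1.098 |

Setting $r$ equal to the true rank is costly under a weak bias and nearly optimal under a strong one.

## 4. Certificates

Constants $C,c>0$ may depend on $w,\kappa,\delta,\varepsilon$. We write $a=\tilde O(b)$ if $|a|\le C(\log n)^{\beta}b$ for an absolute $\beta$, outside an event of probability $O(n^{-10})$ when $a$ is random. The exponent $\alpha$ is chosen large compared with all such $\beta$. The rows of $X$ and $Y$ are $x_i^T$ and $y_j^T$.

### 4.1. Reductions

Enlarging $\mathcal I$ preserves the property that $Z$ is a solution, and also that it is the unique one. Since $\delta_{\min}\ge1+\min\{1,\omega^{-1}\}$, we may decrease $\varepsilon$ and assume $\delta>1$ throughout.

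The function $w$ can be approximated from above and from below by non-negative, even, smooth functions with bounded derivatives. This can be done with arbitrarily small changes in $\mathbb Ew(\zeta)$ and $\omega$. The thresholds are $\kappa^2$-Lipschitz in $\omega^{-1}$, so we may assume that $w$ itself is smooth with bounded derivatives.

For Theorem 1.i, we approximate $w-c_1$ from below, where $c_1>0$ is small. In addition to the sample drawn with the smooth $w$, this leaves independent *uniform* samples of total rate $cp$. They are used only in Lemma 5.

The next lemma expresses (1) in terms of the factors. It is proven in Subsection A.3.

**Lemma 2.** *With probability tending to one, the following holds for every SVD of $Z$ and every $\gamma\ge0$. If $G$ is $\sqrt{n/m}$ times a matrix (1), then $GY=X\tilde\Gamma$, where $\tilde\Gamma$ does not depend on $W$. Moreover:*

i. *there is a symmetric $B$ with eigenvalues $\gamma$ such that $\|\tilde\Gamma-B\|_F=o(|\gamma|)$;*

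ii. *if $\gamma$ is as in Lemma 1.i, then $\|\tilde\Gamma-\Gamma_r\|_F\le Ck/\sqrt m$.*

### 4.2. A single row

Given $Y$, the rows of the problem are independent and identically distributed. Consider one row, with factor $x$ and observation indicators $\xi_j$, and put

$$S:=\sum_j\xi_jy_jy_j^T .$$

Call the row *regular* if $\sqrt k/2\le|x|\le2\sqrt k$ and $S\succeq c_0kI$.

**Lemma 3.** *For some $c_0>0$, a row is regular with probability at least $1-e^{-ck}$, even after two given columns are deleted. Moreover, uniformly in $B$,*

$$\mathbb E\big[x^TBS^{-1}B^Tx;\ \mathrm{regular}\big]=\frac{Q(B)+o(\|B\|_F^2)}{(\delta-1)k}.$$

A proof is given in Subsection A.4. Since a row sees few columns, conditioning on $Y$ changes little.

**Lemma 4.** *Let $f$ be a function of $x$ and $(\xi_t,\xi_ty_t)_{t\le m}$ with $|f|\le1$. Let $J$ be a set of at most two columns, and put $\xi_J:=\prod_{j\in J}\xi_j$. Then*

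$$\mathbb E[\xi_Jf\mid Y]-\mathbb E[\xi_Jf\mid (y_j)_{j\in J}]=\tilde O\big(p^{|J|}k/\sqrt m\big).$$

**Proof.** Replace one $y_t$ with $t\notin J$, keeping $x$ and the other indicators fixed. Then $\xi_Jf$ changes only if $\xi_J=1$ and column $t$ is observed before or after the replacement. Hence $\mathbb E[\xi_Jf\mid Y]$ changes by $O(p^{|J|+1})$. The claim follows from the bounded differences inequality and $p\sqrt m=\delta k/\sqrt m$. ∎

Write $\Gamma:=\Gamma_r$. For a regular row, define $d\in\mathbb R^m$ by

$$d_j:=\xi_j\,y_j^TS^{-1}\Gamma x,$$

and put $d:=0$ otherwise. In the regular case, $d$ is the shortest vector that is supported on the observed columns and satisfies $Y^Td=\Gamma x$. We always have $|d|\le C$, and Lemma 3 gives

$$\mathbb E|d|^2=\varrho+o(1),\qquad\varrho:=\frac{\delta_r-1}{\delta-1}.$$

The key fact is that, away from the range of $Y$, no direction carries more than an even share of this energy. It is proven in Subsection A.5.

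**Proposition 2.** *With probability tending to one, the following hold for all $j$ and all unit vectors $u$ with $Y^Tu=0$:*

$$\mathbb E[d_j^2\mid Y]\le\frac{\varrho+o(1)}m,\qquad\mathbb E[(u^Td)^2\mid Y]\le\frac{\varrho+o(1)}m,\tag{3}$$

$$e_j:=\mathbb E[x\,d_j\mid Y]-\frac{\Gamma y_j}m\quad\text{satisfies}\quad|e_j|=\tilde O(1/m).\tag{4}$$

### 4.3. Necessity

**Proof of Theorem 1.ii and Theorem 2.** With probability tending to one, all rows are regular. Let $S_i$ be the matrix $S$ of row $i$. If $G$ vanishes outside $\mathcal I$ and $GY=XB$, then its $i$-th row has squared norm at least $x_i^TBS_i^{-1}B^Tx_i$.

Consider the average of these quadratic forms in $B$, with irregular rows counted as zero. Its coefficients are averages of bounded variables that are independent given $Y$. By Hoeffding's inequality and Lemma 4, each is within $\tilde O(k/\sqrt m)$ of its mean. The form is thus within $\tilde O(k^3/\sqrt m)\|B\|_F^2=o(1/k)\|B\|_F^2$ of its mean. By Lemma 3, simultaneously for all such $G$ and $B$,

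$$\|G\|_F^2\ge(1-o(1))\frac{nQ(B)}{(\delta-1)k}.\tag{5}$$

Suppose that $Z$ solves Problem 1. By Lemma 1, some non-zero $G$ as in Lemma 2 vanishes outside $\mathcal I$. It satisfies

$$\|G\|_F^2\le\frac nm\big(|\gamma|^2+m\|W\|^2\big).$$

Since $Q(\tilde\Gamma)\ge c|\gamma|^2$ and $k=o(m)$, it follows from (5) that

$$Q(\tilde\Gamma)\le(1+o(1))(\delta-1)k\|W\|^2.\tag{6}$$

For the $r*$-norm, $\|W\|\le1$ and $Q(\tilde\Gamma)=Q(\Gamma_r)+o(k)$. Hence $\delta\ge\delta_r-o(1)$.

For a general regularizer, $\|W\|\le\gamma_k$. Here $\gamma_k>0$, because otherwise (6) would force $G=0$. Lemma 2.i and (2) give

$$Q(\tilde\Gamma)\ge(1-o(1))\gamma_k^2(\delta_{\min}-1)k .$$

Hence $\delta\ge\delta_{\min}-o(1)$. ∎

### 4.4. Sufficiency

Let $H$ be the orthogonal projection onto the range of $X$, and let $P$ be the orthogonal projection onto the kernel of $Y^T$. With probability tending to one:

- all rows are regular, and all $|y_j|\le2\sqrt k$;
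- $X^TX/n$ and $Y^TY/m$ are within $C\sqrt{k/n}$ and $C\sqrt{k/m}$ of $I$, respectively;
- each row has at most $Ck$ observed entries, and each column at most $Cnk/m$;
- $H_{ii}\le Ck/n$, and $H_{ti}=\tilde O(\sqrt k/n)$ for $t\ne i$.

The last item follows from $H_{ti}=x_t^Tx_i/n+O((k/n)^{3/2})$.

Stacking the vectors $d$ gives a matrix with the correct action on $Y$, up to a small error. Its action on $X$ is corrected by the following lemma, which is proven in Subsection A.6.

**Lemma 5.** *Condition on $X$, $Y$ and the $\xi_{ij}$, with the four properties above. Let $F$ be fixed, with $HF=F$ and $FY=0$. With probability tending to one over the uniform samples, there is a $D'$ that vanishes outside $\mathcal I$ and satisfies*

$$D'Y=0,\qquad HD'=F,\qquad\|(I-H)D'\|=\tilde O\big(\sqrt{nm/k}\big)\|F\|_{\max}.$$

**Proof of Theorem 1.i.** Here $\varrho\le1-c$. Let $D$ have the rows $d_i^T$. Given $Y$, the matrices $Pd_id_i^TP$ are independent and have norm at most $C$. By (3), their sum has mean at most $(\varrho+o(1))(n/m)I$ and variance $O(n/m)$. The matrix Bernstein inequality gives

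$$\|DP\|^2\le(\varrho+o(1))\,n/m .$$

Take $\tilde\Gamma$ from Lemma 2.ii. Define $\tilde D$ like $D$, with $\tilde\Gamma^Tx_i$ in place of $\Gamma x_i$. Then $\tilde DY=X\tilde\Gamma$ and $\|\tilde D-D\|_{\max}\le Ck/\sqrt m$. The bounds on the row and column counts give

$$\|\tilde D-D\|\le\frac{Ck^2}{\sqrt m}\sqrt{\frac nm}=o\big(\sqrt{n/m}\big).$$

Next we bound the entries of

$$F:=H\tilde DP=X(X^TX)^{-1}X^T\tilde D-X\tilde\Gamma(Y^TY)^{-1}Y^T .$$

Replace $\tilde D$, $\tilde\Gamma$, $X^TX$ and $Y^TY$ by $D$, $\Gamma$, $nI$ and $mI$. Each replacement changes an entry by $O(k^3m^{-3/2})=o(1/m)$, so

$$F_{ij}=\frac1n\sum_t(x_i^Tx_t)D_{tj}-\frac{x_i^T\Gamma y_j}m+o(1/m).$$

The term $t=i$ contributes $\tilde O(\sqrt k/n)$, by (9) below. Given $Y$ and $x_i$, the other summands are independent with mean $x_i^T\Gamma y_j/m+x_i^Te_j$. Since $x_i$ is independent of $Y$, (4) gives $x_i^Te_j=\tilde O(1/m)$.

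Truncating $x_i^Tx_t$ at $\sqrt k\log n$ has a negligible effect. The summands are then $\tilde O(\sqrt k)$, with variance $\tilde O(k/m)$ by (3). Bernstein's inequality yields

$$\|F\|_{\max}=\tilde O\Big(\frac1m+\sqrt{\frac k{nm}}\Big).$$

Let $D'$ be given by Lemma 5, and put $G:=\tilde D-D'$. This matrix vanishes outside $\mathcal I$, and it satisfies $GY=X\tilde\Gamma$ and $HGP=0$. Therefore $\sqrt{m/n}\,G$ has the form (1), with $\gamma$ as in Lemma 1.i and

$$\|W\|=\sqrt{m/n}\,\|(I-H)GP\|\le\sqrt\varrho+o(1)+\tilde O\big(k^{-1/2}+\sqrt{m/n}\big)<1 .$$

Thus $Z$ is a solution. By Lemma 1.ii, any other solution differs from $Z$ by a matrix with rows $(Yv_i)^T$. These rows vanish on the observed columns, so $S_iv_i=0$ and hence $v_i=0$. ∎

## 5. Discussion and future developments

For the model studied here, the real parameter of [11] has a precise meaning. As the bias towards large entries grows, the optimal regularizer moves along the $r*$-norms, from the nuclear norm to $r=k$. The optimal value depends on the unknown spectrum, but the search over all regularizers reduces to a sweep over one parameter.

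Tallness makes the constraints associated with $X$ negligible in number. For general aspect ratios we conjecture the threshold

$$k(n+m)+(\sqrt n+\sqrt m)^2Q(\Gamma_r)$$

for the number of entries. For $\omega=r=1$, this is the value for Gaussian measurements in [7]. We have not proven this conjecture.

Sufficiency uses $\inf w>0$ in Lemma 5, and evenness of $w$ in Proposition 2. Hard censoring and one-sided rules, such as the one in [11, Subsection 6.2], are therefore not covered. Bounded rank is also excluded.

## Appendix A

### A.1. Tools

Besides standard scalar and Gaussian matrix estimates (see [20]), we use the following results.

- **Matrix Bernstein inequality** [19]. Let $A_t$ be independent centered matrices with dimensions at most $n$ and $\|A_t\|\le b$. If $\sum\mathbb EA_tA_t^T$ and $\sum\mathbb EA_t^TA_t$ have norm at most $v$, then $\|\sum A_t\|=\tilde O(\sqrt v+b)$.
- **Polar factors** [14]. For invertible $A$ and $A'$, the orthogonal polar factors differ by at most $2\|A-A'\|_F/(\sigma_{\min}(A)+\sigma_{\min}(A'))$ in Frobenius norm.
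- **Rotations** [20, Section 5.2]. A 1-Lipschitz function of a uniform element of $SO(k)$ deviates from its mean by at most $C\sqrt{q/k}$ in $L^q$.
- **Gaussian Poincaré inequality** [17]. A smooth Euclidean-valued function of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ for $q\geq2$.

Let $f^{<\nu}$ be the Hermite projection of $f$ onto polynomials of degree below $\nu$. The derivatives of $f-f^{<\nu}$ of order below $\nu$ have mean zero. Iterating the last inequality therefore gives

$$\|f-f^{<\nu}\|_{L^q}\le(C\sqrt q)^\nu\|\nabla^\nu f\|_{L^q}.\tag{7}$$

### A.2. Proof of Lemma 1

We have

$$\|G\|_r^2=\max\{\operatorname{tr}(G\Pi G^T):\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=r\}.$$

By conjugacy, $G$ is a subgradient of $\frac12\|\cdot\|_{r*}^2$ at $M$ if and only if $M=G\Pi$ for a maximizer $\Pi$. Let $\tau:=\sigma_{\lceil r\rceil}(G)$. A feasible $\Pi$ is a maximizer if and only if it is the identity on the right singular vectors with singular value above $\tau$, and zero on those with singular value below $\tau$. This proves ii.

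If $Z=G\Pi$, then $\tau>0$, because $Z$ has rank $k\ge\lceil r\rceil$. Diagonalize $\Pi$ within the singular spaces of $G$. It follows that $\Pi$ has the non-zero eigenvalues $\min\{1,\sigma_l/\tau\}$. The corresponding singular values of $G$ are $\max\{\sigma_l,\tau\}$, and all others are at most $\tau$. For $r<k$, the trace condition gives $\tau=\theta_r(\sigma)$. For $r=k$, it gives $\tau=\sigma_k=\theta_k(\sigma)$.

Conversely, for any $G$ of this form, $\Pi=V\operatorname{diag}(\min\{1,\sigma_l/\tau\})V^T$ is a maximizer with $G\Pi=Z$. This proves i.

For iii, a subgradient $G$ is non-zero because $\Phi(Z)>\Phi(0)$. Unitary invariance gives $\langle G,OZO'\rangle\le\langle G,Z\rangle$ for all orthogonal $O$ and $O'$. Thus von Neumann's trace inequality holds with equality, and $G$ and $Z$ have a simultaneous ordered SVD. ∎

### A.3. Proof of Lemma 2

Put $L_X:=(X^TX/n)^{1/2}$ and $L_Y:=(Y^TY/m)^{1/2}$. With probability tending to one, both are within $\eta:=C\sqrt{k/m}$ of $I$. Every SVD of $Z$ arises from an SVD

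$$\tilde\Sigma:=L_X\Sigma L_Y=O_1\operatorname{diag}(\tilde s)O_2^T$$

through $U=XL_X^{-1}O_1/\sqrt n$ and $V=YL_Y^{-1}O_2/\sqrt m$. Hence

$$\tilde\Gamma=L_X^{-1}O_1\operatorname{diag}(\gamma)O_2^TL_Y .$$

Since $\|\tilde\Sigma-\Sigma\|_F\le C\eta$, the bound for polar factors gives $\|O_1O_2^T-I\|_F\le C\eta\sqrt k$. This proves i with $B=O_1\operatorname{diag}(\gamma)O_1^T$.

For ii, note that $\tilde s_l/s_l=1+O(\eta)$. The level is monotone and homogeneous, so $\theta_r(\tilde s)/\theta_r(s)=1+O(\eta)$.

Let $\operatorname{soft}(\cdot)$ replace each singular value $t$ by $(t-1)_+$. This is a proximal operator, so it is non-expansive in the Frobenius norm. We have

$$O_1\operatorname{diag}(\gamma)O_2^T=O_1O_2^T+\operatorname{soft}\big(\tilde\Sigma/\theta_r(\tilde s)\big),\qquad\Gamma_r=I+\operatorname{soft}\big(\Sigma/\theta_r(s)\big).$$

Since $\theta_r(s)\ge c/\sqrt k$, these matrices differ by at most $C\eta\sqrt k$ in Frobenius norm. The factors $L_X^{-1}$ and $L_Y$ add an error of the same order. ∎

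### A.4. Proof of Lemma 3

Condition on $x$, and put $a:=\Sigma x$ and $\hat a:=a/|a|$. The observed $y_j$ are $N$ independent vectors, where $N$ is binomial with mean $\delta k\,\mathbb Ew(|a|\zeta)$. Their components orthogonal to $a$ are standard Gaussian. Their components along $a$ form an independent vector $t\in\mathbb R^N$, whose entries have density proportional to $w(|a|\tau)e^{-\tau^2/2}$.

By rotation invariance in $\mathbb R^N$, the matrix $S$ has the law of $R\,\Omega^T\Omega R$. Here $\Omega$ is an $N\times k$ standard Gaussian matrix, and

$$R:=I+\Big(\frac{|t|}{|\Omega\hat a|}-1\Big)\hat a\hat a^T .$$

Fix a small $\eta>0$. Outside probability $e^{-c(\eta)k}$, we have $\sqrt k/2\le|x|\le2\sqrt k$ and $\big||a|-1\big|\le\eta$. For such $x$, outside conditional probability $e^{-c(\eta)k}$,

$$\frac Nk=\delta+O(\eta),\qquad\frac{|t|^2}{|\Omega\hat a|^2}=\omega+O(\eta),\qquad\sigma_k(\Omega)\ge\frac{\sqrt\delta-1}2\sqrt k .$$

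This proves the first claim. Deleting two columns does not affect the argument.

On this event, replacing $|t|/|\Omega\hat a|$ by $\sqrt\omega$ changes $S^{-1}$ by $O(\eta/k)$. For $N\geq(1+c)k$, the inverse Wishart matrix $(\Omega^T\Omega)^{-1}$ has mean $I/(N-k-1)$ and bounded second moments. Hence, for the same $x$,

$$k\,\mathbb E[S^{-1};\mathrm{regular}\mid x]=\frac{I-(1-\omega^{-1})\hat a\hat a^T}{\delta-1}+O(\eta)$$

in spectral norm. Now $\mathbb E|B^Tx|^2=\|B\|_F^2$. Moreover, $x^TBa$ has mean $\langle B,\Sigma\rangle$ and variance at most $2\kappa^2\|B\|_F^2/k$. The exceptional $x$ contribute an exponentially small multiple of $\|B\|_F^2$. Letting $\eta\to0$ proves the second claim. ∎

### A.5. Proof of Proposition 2

*Step 1: removing columns.* Delete column $j$, or both columns $j$ and $l$, as appropriate. Let $\chi$ indicate that the remaining row is regular. Let $A$ be the inverse of its matrix $S$ if $\chi=1$, and let $A=0$ otherwise. Put

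$$a:=\Sigma x,\qquad b:=\sqrt k\,A\Gamma x .$$

These objects are independent of the deleted vectors. If $\chi=1$, then $|a|,|b|\le C$ and $\|A\|\le C/k$. For $y,y'\in\mathbb R^k$, define

$$\varphi_0:=\frac{b^Ty}{\sqrt k\,(1+y^TAy)},\qquad\begin{pmatrix}\varphi_1\\\varphi_2\end{pmatrix}:=\frac{(I+T)^{-1}}{\sqrt k}\begin{pmatrix}b^Ty\\b^Ty'\end{pmatrix},\tag{8}$$

where $T:=(y\ \ y')^TA\,(y\ \ y')\succeq0$.

Suppose that $\chi=1$ and that the deleted columns are observed. By the Woodbury formula, $d_j=\varphi_0(y_j)$ in the first case, and $(d_j,d_l)=(\varphi_1,\varphi_2)(y_j,y_l)$ in the second. In particular, the $\varphi$'s are bounded. Since $y_j$ is independent of $b$, we also get

$$d_j=\tilde O(k^{-1/2}).\tag{9}$$

Taking expectations over $(x,A)$, put

$$\begin{aligned}J(y)&:=\mathbb E[w(a^Ty)\varphi_0^2],\\h(y)&:=\mathbb E[x\,w(a^Ty)\varphi_0],\\K(y,y')&:=\mathbb E[w(a^Ty)w(a^Ty')\varphi_1\varphi_2].\end{aligned}$$

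Up to exponentially small errors from $\chi=0$, the quantities $pJ(y_j)$, $ph(y_j)$ and $p^2K(y_j,y_l)$ are the conditional means of $d_j^2$, $xd_j$ and $d_jd_l$, given the deleted vectors. Lemma 4 therefore gives

$$\begin{aligned}\mathbb E[d_j^2\mid Y]&=pJ(y_j)+\tilde O(k^2m^{-3/2}),\\\mathbb E[xd_j\mid Y]&=ph(y_j)+\tilde O(k^3m^{-3/2}),\\\mathbb E[d_jd_l\mid Y]&=p^2K(y_j,y_l)+\tilde O(k^3m^{-5/2}).\end{aligned}\tag{10}$$

*Step 2: overlaps.* We claim that every fixed unit vector $u$ satisfies

$$\|u^Ta\|_{L^q}+\|u^Tb\|_{L^q}\le C\sqrt{q/k}.\tag{11}$$

For $a$, this follows from $\|\Sigma\|\le\kappa/\sqrt k$.

Given $x$, the law of $A$ is invariant under rotations that fix $a$. We may thus replace $A$ by $OAO^T$, where $O$ is a uniform rotation of this kind. Then $u^Tb$ is $C$-Lipschitz in $O$, so it deviates from its mean over $O$ by at most $C\sqrt{q/k}$ in $L^q$.

The mean of $OAO^T$ is a combination of $I$ and $aa^T/|a|^2$, with coefficients $O(1/k)$. Also $|a|\geq c$ when $\chi=1$. The mean of $u^Tb$ over $O$ is therefore at most

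$$Ck^{-1/2}\big(|u^T\Gamma x|+\sqrt k\,|u^Ta|\big).$$

This proves (11).

*Step 3: derivatives.* We claim that, for standard Gaussian arguments and an absolute $\beta$,

$$\|\nabla J\|_{L^q}\le Cq^\beta k^{-5/4},\qquad\|\nabla^3h\|_{L^q}\le Cq^\beta k^{-1},\qquad\|\nabla^6K\|_{L^2}\le Ck^{-5/2}.\tag{12}$$

Let $f$ be one of the random functions

$$k\,w(a^Ty)\varphi_0^2,\qquad\sqrt k\,w(a^Ty)\varphi_0,\qquad k\,w(a^Ty)w(a^Ty')\varphi_1\varphi_2 .$$

By (8), we have $f=\chi\,\Psi(a^Ty,b^Ty,a^Ty',b^Ty',T)$ for a fixed function $\Psi$. On $T\succeq0$, the derivatives of $\Psi$ up to order six are bounded by $C(1+(b^Ty)^2+(b^Ty')^2)$.

Let $\tilde f$ be built from an independent copy $(\tilde x,\tilde A)$, and evaluate it at the same argument. Then

$$|\nabla^\nu\mathbb Ef|^2=\mathbb E\langle\nabla^\nu f,\nabla^\nu\tilde f\rangle,\qquad|\nabla^\nu\mathbb E[xf]|^2=\mathbb E\big[x^T\tilde x\,\langle\nabla^\nu f,\nabla^\nu\tilde f\rangle\big].$$

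By the chain rule, $\nabla^\nu f$ is a sum of boundedly many terms. Each is a derivative of $\Psi$ times a tensor product of vectors $a,b,Ay,Ay'$ and matrices $A$, placed in the blocks of $y$ and $y'$. The inner product of two such tensors factors along paths and cycles, which partition the $\nu$ indices.

- A cycle through $t\ge2$ indices is the trace of a product of $t$ matrices. It is $O(k^{1-t})$.
- A path through $t\ge2$ indices has $t-1$ matrices between two vectors. It is $O(k^{1-t})$ times the lengths of these vectors.
- A path through one index is the inner product of a vector of $f$ with a vector of $\tilde f$. Its $L^q$-norm is at most $Cqk^{-1/2}$, by (11), independence, and $|Ay|\le C|y|/k$.

Since $k^{1-t}\le k^{-t/2}$ for $t\ge2$, Hölder's inequality gives

$$\big\|\langle\nabla^\nu f,\nabla^\nu\tilde f\rangle\big\|_{L^q}\le Cq^\beta k^{-\nu/2}.$$

The factor $x^T\tilde x$ costs at most $Cq\sqrt k$. Taking $\nu=1,3,6$ and applying Jensen's inequality proves (12).

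*Step 4: one column.* Apply (7) and (12) with $q=\log n$. For all $j$,

$$J(y_j)=\mathbb EJ+\tilde O(k^{-5/4}),\qquad h(y_j)=h^{<3}(y_j)+\tilde O(1/k).$$

Summing over $j$ shows that $mp\,\mathbb EJ=\mathbb E|d|^2+o(1)=\varrho+o(1)$. With (10), this proves the first part of (3).

The function $h$ is odd, so $h^{<3}(y)=\Lambda y$ with $\Lambda=\mathbb E[h(y)y^T]$. Up to exponentially small errors,

$$mp\,\Lambda=\mathbb E[x\,d^TY]=\mathbb E[xx^T]\Gamma=\Gamma .$$

With (10) and $p/k=\delta/m$, this proves (4).

*Step 5: two columns.* It remains to show that

$$\sum_{j\ne l}u_ju_l\,\mathbb E[d_jd_l\mid Y]=o(1/m),$$

uniformly over unit vectors $u$ with $Y^Tu=0$. The errors in (10) form a matrix of Frobenius norm $\tilde O(k^3m^{-3/2})=o(1/m)$.

By (7) and (12),

$$\mathbb E\sum_{j\ne l}p^4\,(K-K^{<6})(y_j,y_l)^2\le Cm^2p^4k^{-5}=O\Big(\frac1{km^2}\Big).$$

By Markov's inequality, this part also has Frobenius norm $o(1/m)$, with probability tending to one.

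Since $w$ is even, $K$ is odd in each argument. Hence $K^{<6}$ contains only the bidegrees $(1,1)$, $(1,3)$ and $(3,1)$. Each of these is linear in one argument, so $Y^Tu=0$ implies

$$\sum_{j,l}u_ju_lK^{<6}(y_j,y_l)=0 .$$

The sum over $j\ne l$ is therefore minus the sum over $j=l$. The polynomial $K^{<6}$ has degree at most four and bounded $L^2$-norm. By Cauchy–Schwarz in the Hermite basis, $|K^{<6}(y_j,y_j)|\le Ck^2$ whenever $|y_j|\le2\sqrt k$. This part contributes $O(p^2k^2)=o(1/m)$, which completes the proof of (3). ∎

### A.6. Proof of Lemma 5

Let $\Xi_i:=\operatorname{diag}(\xi_{i1},\dots,\xi_{im})$, and let $\pi_{ij}$ be the $j$-th column of

$$N_i:=I-\Xi_iYS_i^{-1}Y^T .$$

Then $Y^T\pi_{ij}=0$ and $|\pi_{ij}|\le C$. The vector $\pi_{ij}$ is supported on column $j$ and the observed columns of row $i$. Since $\|\Xi_iYS_i^{-1}\|^2\le C/k$ and $\|Y\|^2\le2m$, the bound on the column counts gives

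$$N_iN_i^T\preceq2I+\frac{Cm}k\Xi_i,\qquad\sum_iN_iN_i^T\preceq CnI.\tag{13}$$

Let $\mathcal T:=\{F:HF=F,\ FY=0\}$. Use the uniform samples to form $\ell:=\lceil20\log_2n\rceil$ independent batches, each of rate $q:=cp/\ell$. For a batch with indicators $\beta_{ij}$, let $\mathcal R(F)$ have the rows

$$\sum_j\frac{\beta_{ij}}qF_{ij}\,\pi_{ij}^T .$$

This matrix vanishes outside $\mathcal I$, and $\mathcal R(F)Y=0$. For fixed $F\in\mathcal T$, its mean is $F$, because $N_i$ fixes the kernel of $Y^T$.

By (13), the matrix variance is at most $Cn\|F\|_{\max}^2/q$. Each summand has norm at most $C\|F\|_{\max}/q$. Thus

$$\|\mathcal R(F)-F\|=\tilde O\big(\sqrt{nm/k}\big)\|F\|_{\max}.\tag{14}$$

Entry $(t,l)$ of $H(\mathcal R(F)-F)$ is a sum of independent centered terms of size $\tilde O(m/n)\|F\|_{\max}$. By (13) and the bounds on $H$, its variance is at most

$$\frac{\|F\|_{\max}^2}q\sum_iH_{ti}^2(N_iN_i^T)_{ll}=\tilde O(m/n)\|F\|_{\max}^2 .$$

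Bernstein's inequality therefore gives

$$\|F-H\mathcal R(F)\|_{\max}\le\tfrac12\|F\|_{\max}\tag{15}$$

outside probability $O(n^{-8})$.

Put $F_0:=F$ and $F_t:=F_{t-1}-H\mathcal R_t(F_{t-1})\in\mathcal T$, using a fresh batch in each step. Define the linear maps

$$\mathcal L(F):=\sum_{t=1}^\ell\mathcal R_t(F_{t-1}),\qquad\mathcal M(F):=F_\ell .$$

Then $H\mathcal L(F)=F-\mathcal M(F)$. Since $(I-H)F_{t-1}=0$, (14) and (15) give

$$\|(I-H)\mathcal L(F)\|=\tilde O\big(\sqrt{nm/k}\big)\|F\|_{\max},\qquad\|\mathcal M(F)\|_{\max}\le n^{-20}\|F\|_{\max}.$$

By a union bound, these estimates hold simultaneously for the given $F$ and for an orthonormal basis of $\mathcal T$, which has at most $n^2$ elements. Hence every $F'\in\mathcal T$ satisfies

$$\|\mathcal M(F')\|_F\le n^{-18}\|F'\|_F,\qquad\|(I-H)\mathcal L(F')\|\le n^3\|F'\|_F .$$

It follows that $\mathrm{id}-\mathcal M$ is invertible on $\mathcal T$, and that $(\mathrm{id}-\mathcal M)^{-1}F=F+F'$ with $\|F'\|_F\le2n^{-17}\|F\|_{\max}$. The matrix $D':=\mathcal L(F+F')$ has all the required properties. ∎
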